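# Combinatorial Extrapolation without Spectral Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Under combinatorial distribution shift, a predictor is tested on pairs of inputs that were seen separately in training but never together. For bilinear targets, the best available guarantee covers one pattern, three blocks of a $2\times2$ grid, and requires polynomial spectral decay. We remove both restrictions. For every pattern of known blocks, constrained least squares has test risk at most $\Lambda$ times its training risk. The constant $\Lambda$ compares two graph Laplacians and depends on neither rank nor spectrum. For a single test block it is an effective resistance and cannot be improved. In the three-block model with only the anchor block known, one ridge correction loses a factor $\sqrt r$ at rank $r$, which is necessary up to a logarithm. Finally, weight decay in a deep linear factorization extrapolates with a dimension-free constant once the depth passes a threshold, which we locate to within one layer.

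## 1 Introduction

Combinatorial extrapolation is the problem of predicting a label from a pair $(x,y)$ when training covers each coordinate but not their combination (Simchowitz et al., 2023). A robot may have handled light boxes, light bottles and heavy boxes, and now meet a heavy bottle. Density ratios between test and training are then infinite, so a guarantee must come from structure. The standard structure is bilinear: the regression function is an inner product $\langle f^\star(x),g^\star(y)\rangle$ of unknown embeddings.

With three observed blocks of a low-rank matrix, the fourth is $M_{21}M_{11}^{+}M_{12}$. This formula is unstable when $M_{11}$ has small singular values. Simchowitz et al. (2023) obtained consistency without a spectral gap. They assume that the singular values decay as $j^{-(1+\gamma)}$ for some $\gamma>0$, and they use two stages of training. Their single-stage guarantee requires $\gamma>3$ and applies only if the fit turns out to be well conditioned. This leaves three questions open. How much does extrapolation cost relative to in-distribution learning? Which other coverage patterns permit it? Can a single stage of ordinary regularized training achieve it?

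We start from an idea of Tran et al. (2026) in multi-task inverse reinforcement learning. They measure coverage only on the errors that their estimator can make, so whole blocks may be unobserved provided the observed ones span the latent directions. Their errors lie in a nuclear-norm cone, and positivity of the resulting coverage constant is an assumption. We impose spanning on the estimator itself. After a change of coordinates, every possible error is then a row term minus a column term. The coverage constant becomes that of an additive model, which can be computed exactly.

We make three contributions. First, we characterize the block patterns that permit extrapolation and give matching upper and lower bounds on its cost, with no spectral assumption (Theorem 1). Second, in the information model of Simchowitz et al. (2023), we drop their decay assumption and their second training stage, and we determine the price of not knowing the test groups (Theorem 2). Third, we show that weight decay alone suffices at depth about $\log_2(1+\kappa)$ and fails below it, where $\kappa$ bounds the change of covariance between groups (Theorem 3).

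## 2 Related Literature

**Bilinear extrapolation.** Shah et al. (2020) and Netanyahu et al. (2023) control the missing block through the smallest nonzero singular value of the anchor block. Jung et al. (2026) apply the same reduction to imitation learning. The closest work is Simchowitz et al. (2023), whose model we adopt. Their analysis recovers the embeddings, which is where spectral conditions enter. Ours never recovers the embeddings.

**Missing blocks.** Structured matrix completion (Cai et al., 2016) and panel imputation (Bai and Ng, 2021; Agarwal et al., 2023; Yan and Wainwright, 2024) assume a spectral gap or strong factors. Bishop and Yu (2014) and Zheng et al. (2026) align estimated low-rank factors across overlapping blocks. Chen et al. (2024) show that effective resistance governs estimation of additive matrices, and give path-based bounds at rank one. We show that it governs block patterns at every rank. For three blocks, our error identity has the form of synthetic difference-in-differences (Arkhangelsky et al., 2021). Our change of coordinates extends the one used in group synchronization (Singer, 2011). Our ridge correction is a regularized skeleton approximation (Chiu and Demanet, 2013).

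**Weight decay and Schatten penalties.** Weight decay at depth $d$ is a Schatten-$2/d$ penalty (Shang et al., 2016). Recovery guarantees for such penalties typically assume restricted isometry (Malek-Mohammadi et al., 2014), which a missing block violates. Capponi and Stojnic (2024) analyze the nuclear norm with missing blocks. Arora et al. (2019) and Razin and Cohen (2020) study the implicit bias of depth, and the latter give a $2\times2$ example in which Schatten minimization and rank minimization disagree.

## 3 Method

### 3.1 Setup

We observe $n$ i.i.d. triples $(x,y,z)$ with $(x,y)\sim P$ on $\mathcal X\times\mathcal Y$, $|z|\le1$, and
$$\mathbb E[z\mid x,y]=h^\star(x,y)=\langle f^\star(x),g^\star(y)\rangle .$$
The embeddings take values in a separable real Hilbert space, possibly of infinite dimension. The goal is a small test risk $\|\hat h-h^\star\|_Q^2$, the squared $L^2$ norm under a test distribution $Q$.

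Fix finitely many distributions $\mu_a$ on $\mathcal X$, for $a\in\mathcal A$, and $\nu_b$ on $\mathcal Y$, for $b\in\mathcal B$. We call them row groups and column groups. They may overlap. A *block* is a product $\mu_a\otimes\nu_b$, with $L^2$ norm $\|\cdot\|_{ab}$. All embeddings are assumed square integrable under every group. Write $\Sigma_a(f):=\mathbb E_{\mu_a}[ff^\top]$ and $\Sigma_b(g):=\mathbb E_{\nu_b}[gg^\top]$.

**Assumption 1.** For some weights $w_{ab},v_{ab}\ge0$,
$$P\ge\sum_{a,b}w_{ab}\,\mu_a\otimes\nu_b,\qquad Q\le\sum_{a,b}v_{ab}\,\mu_a\otimes\nu_b .$$

Fix constants $0<\ell_c\le u_c\le\infty$ for $c\in\mathcal A\sqcup\mathcal B$. Every $\ell_c$ is finite, and $u_a,u_b$ are finite whenever $v_{ab}>0$. Call a row embedding $f$ *spanning* if some operator $\Sigma\succeq0$ satisfies
$$\ell_a\Sigma\preceq\Sigma_a(f)\preceq u_a\Sigma\qquad\text{for all }a\in\mathcal A .$$
The upper bound is omitted when $u_a=\infty$. Spanning column embeddings are defined in the same way.

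**Assumption 2.** The embeddings $f^\star$ and $g^\star$ are spanning.

Spanning only compares groups with one another. The spectrum of $\Sigma$ is unrestricted.

**The three-block model.** Assumptions 2.1–2.3 of Simchowitz et al. (2023) concern two groups on each side and constants $\kappa_{\rm trn},\kappa_{\rm tst},\kappa\ge1$:
$$\begin{gathered}\mu_a\otimes\nu_b\le\kappa_{\rm trn}P\ \text{ for }(a,b)\ne(2,2),\qquad Q\le\kappa_{\rm tst}\sum_{a,b}\mu_a\otimes\nu_b,\\ \Sigma_2(f^\star)\preceq\kappa\,\Sigma_1(f^\star),\qquad\Sigma_2(g^\star)\preceq\kappa\,\Sigma_1(g^\star).\end{gathered}\tag{1}$$
Block $(1,1)$ is the *anchor*. Their learner can draw unlabeled samples from the anchor but does not know $\mu_2$ or $\nu_2$.

### 3.2 Least squares over spanning predictors

Let $\mathcal F$ be a finite class of bilinear predictors $\langle f,g\rangle$ bounded by one. Let $\mathcal F_{\rm sp}$, assumed nonempty, contain those whose column embedding $g$ is spanning. We estimate
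$$\hat h\in\operatorname*{argmin}_{h\in\mathcal F_{\rm sp}}\ \sum_{i=1}^n\bigl(h(x_i,y_i)-z_i\bigr)^2 .\tag{2}$$
This requires knowing only the column groups and their constants. Bounded linear images of spanning embeddings are spanning, so the constraint keeps every low-rank truncation of the truth. The next lemma explains its purpose.

**Lemma 1 (Errors are potential differences).** Let $h=\langle f,g\rangle$ and $h'=\langle f',g'\rangle$, possibly in different Hilbert spaces, with $f$ and $g'$ spanning. There are vectors $(\alpha_c)_{c\in\mathcal A\sqcup\mathcal B}$ in a Hilbert space such that, for all $a,b$,
$$\ell_a\ell_b\|\alpha_a-\alpha_b\|^2\le\|h-h'\|_{ab}^2\le u_au_b\|\alpha_a-\alpha_b\|^2 .$$
The upper bound is asserted when $u_au_b<\infty$.

### 3.3 Repairing a given predictor

A predictor $\tilde h$ trained without the constraint can be repaired afterward. Write $\tilde h_{ab}:L^2(\nu_b)\to L^2(\mu_a)$ for the integral operator with kernel $\tilde h$.

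**Known groups.** We speak of a *single target* $(a_0,b_0)$ when $v_{a_0b_0}=1$, all other $v_{ab}$ vanish, and $\ell=u=1$ at $a_0$ and $b_0$. The reference covariances are then those of the target groups. We solve
$$\min_{Y,Z}\ \sum_{a,b}w_{ab}\ell_b\|\tilde h_{ab}Z_b-Y_a\|_F^2\quad\text{subject to}\quad Z_{b_0}=I,\quad\|Z_b\|_{\rm op}^2\le1/\ell_b ,\tag{3}$$
over operators $Z_b:L^2(\nu_{b_0})\to L^2(\nu_b)$ and Hilbert–Schmidt operators $Y_a:L^2(\nu_{b_0})\to L^2(\mu_a)$. The output is $Y_{a_0}$. This program is convex, and for finite $\mathcal X,\mathcal Y$ it is a semidefinite program.

**Known anchor.** In model (1), let $\tilde h=\tilde f^\top\tilde g$ have finite-dimensional embeddings. Set $\tilde\Sigma:=\Sigma_1(\tilde f)$ and $\tilde\Gamma:=\Sigma_1(\tilde g)$. For $\lambda>0$, define
$$\tilde h_\lambda(x,y):=\tilde f(x)^\top\Phi\,\tilde g(y),\qquad\Phi:=(\tilde\Gamma\tilde\Sigma+\lambda^2I)^{-1}\tilde\Gamma\tilde\Sigma .\tag{4}$$

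### 3.4 Algorithm

> **Algorithm 1: Combinatorial extrapolation**
>
> 1. **Fit.** If the column groups are known and (2) can be solved, return its solution. Otherwise obtain $\tilde h$ by any regression method.
> 2. **Repair.** If the groups are known, solve (3) for each target block. If only the anchor of model (1) is known, return (4).

The repair step uses no additional labels.

## 4 Theoretical Guarantees

We define the coverage constant, then treat known groups, a known anchor, and weight decay in turn. Proofs are in Appendix A.

### 4.1 Pooled coverage

Let $\Lambda\in[0,\infty]$ be the least constant such that every $\phi:\mathcal A\sqcup\mathcal B\to\mathbb R$ satisfies
$$\sum_{a,b:\,v_{ab}>0}v_{ab}u_au_b(\phi_a-\phi_b)^2\le\Lambda\sum_{a,b}w_{ab}\ell_a\ell_b(\phi_a-\phi_b)^2 ,\tag{5}$$
with $\Lambda=\infty$ if no finite constant works.

The *training graph* joins $a$ to $b$ when $w_{ab}>0$. The constant $\Lambda$ is finite exactly when this graph connects the two groups of every test block. For a single target, Dirichlet's principle identifies $\Lambda$ as the effective resistance between $a_0$ and $b_0$ under conductances $w_{ab}\ell_a\ell_b$.

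Define $\Lambda_0$ by replacing $u$ with $\ell$ in (5). Then
$$\Lambda_0\le\Lambda\le\Lambda_0\max_{v_{ab}>0}\frac{u_au_b}{\ell_a\ell_b},$$
and $\Lambda_0=\Lambda$ for a single target.

### 4.2 Finite-sample guarantees with known groups

**Theorem 1.** In (i)–(iii), suppose Assumptions 1 and 2 hold and $\Lambda<\infty$.

*(i) Extrapolation.* Every $h=\langle f,g\rangle$ with $g$ spanning satisfies $\|h-h^\star\|_Q^2\le\Lambda\|h-h^\star\|_P^2$.

*(ii) Estimation.* With probability at least $1-\delta$, the estimator (2) satisfies
$$\|\hat h-h^\star\|_Q^2\le\Lambda\Bigl\{3\min_{h\in\mathcal F_{\rm sp}}\|h-h^\star\|_P^2+\frac{88\log(2|\mathcal F|/\delta)}n\Bigr\}.$$

*(iii) Convex repair.* Consider a single target and any $\tilde h$ with $\|\tilde h-h^\star\|_P\le\epsilon$. Program (3) has a feasible point of value at most $\epsilon^2$, and every such point satisfies $\|Y_{a_0}-h^\star_{a_0b_0}\|_F^2\le4\Lambda\epsilon^2$.

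*(iv) Optimality.* Fix any $\ell,u$, any weights $w,v$ that each sum to one, and any integer $m\ge1$. If $\Lambda<\infty$, then for all large $n$ there are groups, distributions $P,Q$, and a class of $2^m$ predictors, satisfying Assumptions 1 and 2, on which every estimator has worst-case expected test risk at least
$$\frac{\Lambda_0\,m}{32n}.$$
Moreover, (i) fails with any constant below $\Lambda_0$. If $\Lambda=\infty$, two admissible truths have the same training law and differ under $Q$.

Extrapolation therefore has the same rate as in-distribution learning. The pattern affects only the constant, and rank and spectrum do not enter that constant.

### 4.3 Finite-sample guarantees with a known anchor

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $h^\star_{11}$, and let $\tau_k^2:=\sum_{j>k}\sigma_j^2$.

**Theorem 2.** Consider model (1).

*(i) Ridge repair.* Suppose $\epsilon>0$ and $\kappa_{\rm trn}\|\tilde h-h^\star\|_P^2\le\epsilon^2$. For every integer $k\ge1$, the predictor (4) with $\lambda=2\epsilon k^{-1/4}$ satisfies
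$$\|\tilde h_\lambda-h^\star\|_Q^2\le4\kappa_{\rm tst}\kappa^2\bigl(8k^{1/4}\epsilon+\tau_k\bigr)^2 .$$

*(ii) Unlabeled data.* Suppose also $\|\tilde f\|,\|\tilde g\|\le1$. Estimating $\tilde\Sigma,\tilde\Gamma$ from $O\bigl((1+1/\lambda)^8\epsilon^{-2}\log(2/\delta)\bigr)$ fresh anchor samples changes $\tilde h_\lambda$ by at most $\epsilon$ everywhere, with probability at least $1-\delta$.

*(iii) Lower bound.* For every $r\ge1$ and $n\ge4r^{5/2}$, there are $r+1$ instances of rank $r$, with a common $P$ and anchor, $\kappa=\kappa_{\rm tst}=1$ and $\kappa_{\rm trn}=6$, such that every estimator not given $\mu_2,\nu_2$ or $Q$ has expected test risk at least $\sqrt r/(8n)$ on one of them.

Since $\tau_k\to0$, any consistent bilinear regression can be repaired into a consistent extrapolation. Under the decay $\sigma_j\lesssim j^{-(1+\gamma)}$ of Simchowitz et al. (2023), optimizing $k$ turns training risk $\epsilon^2$ into test risk of order $(\epsilon^2)^{1-1/(3+4\gamma)}$.

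For a rank-$r$ truth in $\mathcal F$, least squares followed by (4) has risk $O(\sqrt r\log|\mathcal F|/n)$. Part (iii) shows that the factor $\sqrt r$ is necessary up to a logarithm, whereas Theorem 1 removes it when the groups are known. This lower bound concerns model (1). Simchowitz et al. also bound an approximation constant $\kappa_{\rm apx}$, which we do not use and which is of order $\sqrt r$ on our instances.

### 4.4 Weight decay alone

Now let the groups in model (1) have disjoint finite supports covering $\mathcal X$ and $\mathcal Y$. Represent $h$ by the matrix with entries $\sqrt{\mu_a(x)\nu_b(y)}\,h(x,y)$. For uniform groups of equal size, this is a constant multiple of the table of $h$. Consider
$$\min_{W_1,\dots,W_d}\ \mathcal L(W_1\cdots W_d)+\lambda\sum_{i=1}^d\|W_i\|_F^2 ,\tag{6}$$
with $\lambda>0$ and hidden widths at least $\min\{|\mathcal X|,|\mathcal Y|\}$. The loss $\mathcal L$ is any function of the three observed blocks with values in $(-\infty,\infty]$ that is not identically infinite. Examples are squared loss, multinomial log loss, and an exact-fit constraint.

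**Theorem 3.** Let $d\ge3$.

*(i) Sufficient depth.* If $1+\kappa<(2\cos(\pi/d))^d$, there is a constant $C(\kappa,d)$ such that the predictor $\hat h$ of every global minimizer of (6) satisfies
$$\|\hat h-h^\star\|_{22}^2\le C(\kappa,d)\sum_{(a,b)\ne(2,2)}\|\hat h-h^\star\|_{ab}^2 .$$
If $d\ge\max\{8,\,1+2\log_2(1+\kappa)\}$, one can take $C(\kappa,d)=8\cdot13^d$.

*(ii) Necessary depth.* If $1+\kappa>2^d$, no such constant exists, even for a $2\times2$ truth of rank one.

The quantity $\cos^d(\pi/d)$ increases with $d$ and exceeds $1/2$ at $d=8$. So for $d\ge8$, weight decay extrapolates when $d\ge\log_2(1+\kappa)+1$ and can fail when $d<\log_2(1+\kappa)$. At the smallest depth covered by the explicit bound, the constant is polynomial in $\kappa$.

## 5 Examples

**Three blocks.** For target $(2,2)$ in model (1), take $\ell=1/\kappa$ and $u=\infty$ on the anchor groups. The training graph is a path of three edges, so
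$$\Lambda=\frac\kappa{w_{21}}+\frac{\kappa^2}{w_{11}}+\frac\kappa{w_{12}} .$$
We may take $w_{ab}=1/(3\kappa_{\rm trn})$. After adding the three observed blocks, the test risk of (2) is at most $12\kappa_{\rm tst}\kappa_{\rm trn}\kappa^2$ times its training risk.

**Chains of sources.** Suppose the target groups are joined by a path of training blocks, and each group on the path has covariance at least $1/\kappa$ times that of the target group on its side. Then $\Lambda\le\kappa^2\sum1/w_{ab}$, with the sum taken along the path. The factor $\kappa^2$ is paid once, however long the chain is.

**Panels with weak factors.** Suppose three $N\times N$ blocks of a rank-$r$ matrix satisfying (1) are observed with i.i.d. $N(0,\sigma^2)$ noise. Truncating a block to rank $r$ leaves an error of rank at most $2r$ whose operator norm is at most twice that of the noise. Its mean squared error is thus $O(\sigma^2r/N)$ with high probability. Theorem 1(iii) is deterministic, so it gives mean squared error $O(\kappa^2\sigma^2r/N)$ on the missing block. This holds even when some factors lie below the noise level.

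## 6 Conclusion

For spanning predictors, bilinear extrapolation reduces to additive extrapolation on the graph of groups. This identifies the feasible block patterns and their cost without spectral assumptions. In the three-block model, not knowing the test groups costs about $\sqrt r$, and weight decay works at depth logarithmic in the covariance shift.

Theorem 3 concerns global minimizers on finite spaces with three observed blocks. We do not prove that gradient methods find these minimizers, or that the theorem extends to other patterns. Our convex program attains $\Lambda$, up to a factor of four, for one target block at a time. Attaining it efficiently for an arbitrary test mixture remains open.

## A Theory appendix

**Notations.** We write $\|\cdot\|_F$ for the Hilbert–Schmidt norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\top$ for adjoints. For an embedding $f$ into $\mathcal H$, define $F_a:\mathcal H\to L^2(\mu_a)$ by $F_a\xi:=\langle f(\cdot),\xi\rangle$. Define $G_b$ from $g$ in the same way. For $h=\langle f,g\rangle$,
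$$F_a^\top F_a=\Sigma_a(f),\qquad h_{ab}=F_aG_b^\top,\qquad\|h_{ab}\|_F=\|h\|_{ab}.$$

We use the factorization of Douglas (1966):
$$F'^\top F'\preceq c\,F^\top F\quad\Longrightarrow\quad F'=LF\ \text{ for some }L\text{ with }\|L\|_{\rm op}^2\le c .\tag{7}$$
Indeed, set $L(F\xi):=F'\xi$, extend by continuity, and let $L$ vanish on the orthogonal complement of the range of $F$.

### A.1 Errors are potential differences

*Proof of Lemma 1.*

**Step 1: common coordinates for the row groups.** Let $\Sigma$ be the reference operator of $f$. It is trace class because $\ell_a\Sigma\preceq\Sigma_a(f)$. Put $\mathcal K:=\mathcal H\oplus\bigoplus_aL^2(\mu_a)$, and let $F:\mathcal H\to\mathcal K$ be $\Sigma^{1/2}$ followed by inclusion in the first summand. Spanning says
$$\ell_a\|F\xi\|^2\le\|F_a\xi\|^2\le u_a\|F\xi\|^2 .$$
Hence $T_a(F_a\xi):=F\xi$ is well defined and extends to the closure of the range of $F_a$. On the orthogonal complement of that range, let $T_a$ be $\ell_a^{-1/2}$ times the inclusion in the summand $L^2(\mu_a)$. The images of the two parts are orthogonal. Therefore, with $1/\infty=0$,
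$$T_aF_a=F,\qquad u_a^{-1}I\preceq T_a^\top T_a\preceq\ell_a^{-1}I .$$

**Step 2: common coordinates for the column groups.** The same construction for $g'$ gives a space $\mathcal K'$ and operators $G'$ and $T_b:L^2(\nu_b)\to\mathcal K'$ with
$$T_bG_b'=G',\qquad u_b^{-1}I\preceq T_b^\top T_b\preceq\ell_b^{-1}I .$$

**Step 3: the error separates.** Define Hilbert–Schmidt operators from $\mathcal K'$ to $\mathcal K$ by
$$\alpha_a:=T_aF_a'G'^\top,\qquad\alpha_b:=F\,G_b^\top T_b^\top .$$
Then
$$T_a(h_{ab}-h'_{ab})T_b^\top=(T_aF_a)G_b^\top T_b^\top-T_aF_a'(T_bG_b')^\top=\alpha_b-\alpha_a .$$
By Steps 1 and 2, every Hilbert–Schmidt $X$ satisfies
$$(u_au_b)^{-1}\|X\|_F^2\le\|T_aXT_b^\top\|_F^2\le(\ell_a\ell_b)^{-1}\|X\|_F^2 .$$
Taking $X=h_{ab}-h'_{ab}$ proves the lemma. ∎

### A.2 Upper bounds with known groups

Inequality (5) also holds for Hilbert-valued $\phi$, by summing over the coordinates in an orthonormal basis.

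*Proof of Theorem 1(i).* Apply Lemma 1 to the pair $(h^\star,h)$, using that $f^\star$ and $g$ are spanning. With Assumption 1 and (5),
$$\begin{aligned}\|h-h^\star\|_Q^2&\le\sum_{v_{ab}>0}v_{ab}u_au_b\|\alpha_a-\alpha_b\|^2\le\Lambda\sum_{a,b}w_{ab}\ell_a\ell_b\|\alpha_a-\alpha_b\|^2\\&\le\Lambda\sum_{a,b}w_{ab}\|h-h^\star\|_{ab}^2\le\Lambda\|h-h^\star\|_P^2 .\qquad∎\end{aligned}$$

*Proof of Theorem 1(ii).* The excess loss $(h-z)^2-(h^\star-z)^2$ has mean $e_h:=\|h-h^\star\|_P^2$, absolute value at most $4$, and second moment at most $16e_h$. Let $\hat e_h$ be its empirical mean, and let $\iota:=\log(2|\mathcal F|/\delta)/n$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$, all $h\in\mathcal F$ satisfy
$$|\hat e_h-e_h|\le\sqrt{32e_h\iota}+\tfrac{16}3\iota\le\tfrac12e_h+22\iota .$$
For $h\in\mathcal F_{\rm sp}$ we have $\hat e_{\hat h}\le\hat e_h$, and so $e_{\hat h}\le3e_h+88\iota$. Now apply part (i). ∎

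The same bound on training risk holds for least squares over all of $\mathcal F$, as used in Section 4.3.

*Proof of Theorem 1(iii).* Let $F_a,G_b$ be the operators of $f^\star,g^\star$. By (7), there are $L_a,S_b$ with
$$L_aF_a=F_{a_0},\quad\|L_a\|_{\rm op}^2\le1/\ell_a,\qquad S_bG_b=G_{b_0},\quad\|S_b\|_{\rm op}^2\le1/\ell_b .$$
We take $L_{a_0}=I$ and $S_{b_0}=I$. The point $Z_b=S_b^\top$, $Y_a=h^\star_{ab_0}$ is feasible. Since $h^\star_{ab}Z_b=Y_a$ at this point, its value is at most $\sum w_{ab}\|\tilde h-h^\star\|_{ab}^2\le\epsilon^2$.

Now take any feasible point of value at most $\epsilon^2$. The triangle inequality and the constraint on $Z_b$ give
$$\sum_{a,b}w_{ab}\ell_b\|h^\star_{ab}Z_b-Y_a\|_F^2\le4\epsilon^2 .$$
Set $\alpha_a:=L_aY_a$ and $\alpha_b:=h^\star_{a_0b}Z_b$. Then $\alpha_b-\alpha_a=L_a(h^\star_{ab}Z_b-Y_a)$, so
$$\sum_{a,b}w_{ab}\ell_a\ell_b\|\alpha_a-\alpha_b\|_F^2\le4\epsilon^2 .$$
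Finally, $\alpha_{b_0}-\alpha_{a_0}=h^\star_{a_0b_0}-Y_{a_0}$, and (5) gives the claim. ∎

### A.3 Upper bounds with a known anchor

*Proof of Theorem 2(i).*

**Step 1: operator form.** Write $M:=h^\star_{11}$ and $\tilde M:=\tilde h_{11}$. By (1) and (7),
$$h^\star_{ab}=L_aMR_b,\qquad L_1=I,\quad R_1=I,\qquad\|L_a\|_{\rm op},\|R_b\|_{\rm op}\le\sqrt\kappa .\tag{8}$$
Let $K:=(\tilde M^\top\tilde M+\lambda^2I)^{-1}\tilde M^\top$. The singular value decomposition gives
$$\|K\|_{\rm op}\le\frac1{2\lambda},\qquad\|K\tilde M\|_{\rm op}\le1,\qquad\|\tilde MK\|_{\rm op}\le1 .$$
Since $\tilde M=\tilde F_1\tilde G_1^\top$, we have $\tilde G_1^\top(\tilde M^\top\tilde M+\lambda^2I)=(\tilde\Gamma\tilde\Sigma+\lambda^2I)\tilde G_1^\top$. The matrix $\tilde\Gamma\tilde\Sigma$ has nonnegative eigenvalues, so the inverse in (4) exists. It follows that $\tilde G_1^\top K\tilde F_1=\Phi$, and hence
$$(\tilde h_\lambda)_{ab}=\tilde h_{a1}K\tilde h_{1b}.$$

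**Step 2: expansion.** The error of $\tilde h$ on each observed block is at most $\epsilon$. Thus $\tilde h_{a1}=L_a\tilde M+E$ and $\tilde h_{1b}=\tilde MR_b+E'$, where $\|E\|_F,\|E'\|_F\le2\sqrt\kappa\,\epsilon$. Expanding,
$$(\tilde h_\lambda)_{ab}-h^\star_{ab}=L_a(\tilde MK\tilde M-M)R_b+EK\tilde MR_b+L_a\tilde MKE'+EKE' .$$
The last three terms have norms at most $2\kappa\epsilon$, $2\kappa\epsilon$ and $2\kappa\epsilon^2/\lambda$.

**Step 3: ridge bias.** A singular value $s$ of $\tilde M$ corresponds to the singular value $\lambda^2s/(s^2+\lambda^2)\le\min\{s,\lambda/2\}$ of $\tilde M-\tilde MK\tilde M$. Use the bound $\lambda/2$ for the first $k$ of them and the bound $s$ for the rest. The distance from $\tilde M$ to the operators of rank at most $k$ is at most $\tau_k+\epsilon$. Therefore
$$\|\tilde MK\tilde M-M\|_F\le\tfrac12\sqrt k\,\lambda+\tau_k+2\epsilon .$$
On each of the four blocks we obtain
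$$\|\tilde h_\lambda-h^\star\|_{ab}\le\kappa\Bigl(6\epsilon+\tau_k+\frac{\sqrt k\,\lambda}2+\frac{2\epsilon^2}\lambda\Bigr)\le\kappa\bigl(8k^{1/4}\epsilon+\tau_k\bigr).$$
Square, sum over the blocks, and use (1). ∎

*Proof of Theorem 2(ii).* Let $\hat\Sigma,\hat\Gamma,\hat\Phi$ be computed from $m$ anchor samples. Each covariance error has expected Frobenius norm at most $m^{-1/2}$ and bounded differences $2/m$. By McDiarmid's inequality, with probability at least $1-\delta$ both errors are at most
$$\rho:=\bigl(1+\sqrt{2\log(2/\delta)}\bigr)/\sqrt m .$$
Step 1 gives $\|\Phi\|_{\rm op}\le1/(2\lambda)$. Applied to the empirical measures, it gives the same bound for $\hat\Phi$. The resolvent identity reads
$$\hat\Phi-\Phi=\lambda^{-2}(I-\Phi)(\hat\Gamma\hat\Sigma-\tilde\Gamma\tilde\Sigma)(I-\hat\Phi).$$
Hence $\|\hat\Phi-\Phi\|_{\rm op}\le2\rho(1+1/\lambda)^4$, which is at most $\epsilon$ for the stated $m$. ∎

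### A.4 Lower bounds

Both constructions use labels $z\in\{-1,1\}$ and the following form of Le Cam's method.

**Lemma 2.** Suppose $|h|,|h'|\le1/2$ and $\|h-h'\|_P^2\le3/(8n)$. For every estimator $\hat h$ and every seminorm $\|\cdot\|$,
$$\mathbb E_h\|\hat h-h\|^2+\mathbb E_{h'}\|\hat h-h'\|^2\ge\tfrac14\|h-h'\|^2 .$$

*Proof.* Given $(x,y)$, the KL divergence between the label laws is at most their $\chi^2$ divergence, $(h-h')^2/(1-h'^2)\le\frac43(h-h')^2$. The laws of the full samples thus have KL divergence at most $1/2$. By Pinsker's inequality, their minimum has mass at least $1/2$. Integrate $\|\hat h-h\|^2+\|\hat h-h'\|^2\ge\frac12\|h-h'\|^2$ against that minimum. ∎

*Proof of Theorem 1(iv).*

**Step 1: the instances.** Let $\mathcal X=\mathcal A\times[m]\times\{1,2\}$ and $\mathcal Y=\mathcal B\times[m]\times\{1,2\}$. Each group is uniform on the points with its index as first coordinate. Let $P$ and $Q$ equal the mixtures in Assumption 1.

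Fix $\phi:\mathcal A\sqcup\mathcal B\to\mathbb R$ and $t>0$, and put $\rho:=1/(2\max_c\ell_c)$. Let $O(\theta)$ be the rotation of $\mathbb R^2$ by $\theta$. For $\chi\in\{0,1\}^m$, define embeddings into $(\mathbb R^2)^m$ by
$$f_\chi(a,j,i):=\sqrt{\rho\ell_a}\,O(t\chi_j\phi_a)e_i,\qquad g_\chi(b,j,i):=\sqrt{\rho\ell_b}\,O(t\chi_j\phi_b)e_i ,$$
each placed in the $j$th copy of $\mathbb R^2$. Group $c$ has covariance $\ell_c\,\rho I/(2m)$, so both embeddings are spanning. Also, $h_\chi:=\langle f_\chi,g_\chi\rangle$ is bounded by $1/2$.

**Step 2: distances.** Let $E_j$ be the set of pairs whose middle coordinates both equal $j$. If $\chi,\chi'$ differ only at $j$, then $h_\chi-h_{\chi'}$ is supported on $E_j$. Since $\|O(\theta)-I\|_F^2=8\sin^2(\theta/2)$,
$$\|h_\chi-h_{\chi'}\|_{ab}^2=\frac{2\rho^2\ell_a\ell_b}{m^2}\sin^2\frac{t(\phi_a-\phi_b)}2 .$$
Write $D_P(t)$ and $D_Q(t)$ for the corresponding squared distances under $P$ and $Q$.

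**Step 3: choice of $\phi$ and $t$.** If $\Lambda=\infty$, some test block joins two components of the training graph. Let $\phi$ be the indicator of one of them and take $t=\pi$. Then $D_P=0<D_Q$.

Otherwise choose $\phi$ attaining the generalized eigenvalue $\Lambda_0$. Then $D_Q(t)/D_P(t)\to\Lambda_0$ as $t\to0$, so part (i) fails with any smaller constant.

For large $n$, choose a small $t$ with $D_P(t)=3/(8n)$ and $D_Q(t)\ge\Lambda_0/(4n)$. Draw $\chi$ uniformly. For each $j$, pair the vectors that differ only at $j$, and apply Lemma 2 with the $L^2(Q)$ seminorm on $E_j$. The average risk on $E_j$ is at least $D_Q(t)/8$. Summing over the $m$ disjoint sets gives $\Lambda_0m/(32n)$. ∎

*Proof of Theorem 2(iii).*

**Step 1: the instances.** Let $\mathcal X=\mathcal Y=\{0\}\cup\{1,\dots,r\}\cup\{1',\dots,r'\}$. In every instance $g=f$ and $\nu_i=\mu_i$. Let $\mu_1$ be uniform on $\{1,\dots,r\}$, and set
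$$\bar\mu:=\tfrac12\delta_0+\tfrac1{2r}\sum_j\delta_{j'},\qquad P:=\tfrac13(\mu_1\otimes\mu_1+\mu_1\otimes\bar\mu+\bar\mu\otimes\mu_1).$$
Put $t:=(r^{3/2}/n)^{1/4}$. Instance $0$ has embedding into $\mathbb R^r$ and second group
$$f(0)=0,\quad f(j)=te_j,\quad f(j')=r^{1/4}te_j,\qquad\mu_2=(1-r^{-1/2})\delta_0+r^{-3/2}\sum_j\delta_{j'} .$$
Instance $k\in[r]$ changes $f(k')$ to zero and has $\mu_2=(1-1/r)\delta_0+\delta_{k'}/r$. In each instance $Q=\mu_2\otimes\mu_2$.

We always have $\mu_2\le2\bar\mu$, so $\kappa_{\rm trn}=6$ is valid. In instance $0$, $\Sigma_2=\Sigma_1=t^2I/r$. In the others, $\Sigma_2=0$. So $\kappa=1$ is valid. The truths $h_0,\dots,h_r$ are bounded by $\sqrt r\,t^2$, which is at most $1/2$ because $n\ge4r^{5/2}$.

**Step 2: the risks.** On the support of $P$, the functions $h_0$ and $h_k$ differ only at $(k,k')$ and $(k',k)$. Each has mass $1/(6r^2)$, so
$$\|h_0-h_k\|_P^2=\frac{\sqrt r\,t^4}{3r^2}=\frac1{3n}.$$
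At $(k',k')$ they differ by $\sqrt r\,t^2$. This point has test mass $r^{-3}$ in instance $0$ and $r^{-2}$ in instance $k$. Let $\mathcal R_k$ be the expected test risk in instance $k$. Apply Lemma 2 to evaluation at each $(k',k')$:
$$\mathcal R_0+\frac1r\sum_{k=1}^r\mathcal R_k\ge\frac1{r^3}\sum_{k=1}^r\frac{r\,t^4}4=\frac{\sqrt r}{4n}.$$
Hence $\max_{0\le k\le r}\mathcal R_k\ge\sqrt r/(8n)$. ∎

### A.5 Weight decay

Let $p:=2/d\in(0,1)$ and $S_p(X):=\sum_j\sigma_j(X)^p$. We use two known facts.

- The function $S_p$ is subadditive: $S_p(X+Y)\le S_p(X)+S_p(Y)$ (McCarthy, 1967).
- The minimum of $\sum_i\|W_i\|_F^2$ over factorizations $X=W_1\cdots W_d$ with hidden widths at least $\operatorname{rank}X$ is $d\,S_p(X)$ (Shang et al., 2016).

By the second fact, the product at a global minimizer of (6) minimizes $S_p$ among matrices with the same three observed blocks.

#### A.5.1 The cost of a new rank-one component

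For $0<\omega\le1$, define $c_*:=2\omega^{p/2}-\sec(\pi p/2)$.

**Lemma 3.** Let $\mathbf u,\mathbf v$ be unit vectors whose squared distances from the column space and row space of $A$, respectively, are at least $\omega$. For every $\rho>0$,
$$S_p(A+\rho\,\mathbf u\mathbf v^\top)\ge S_p(A)+c_*\rho^p .$$

*Proof.* By homogeneity, take $\rho=1$.

**Step 1: a determinant ratio.** For $s>0$, put
$$D_s(X):=\begin{pmatrix}I&sX\\-sX^\top&I\end{pmatrix},\qquad\text{so that}\quad\det D_s(X)=\prod_j\bigl(1+s^2\sigma_j(X)^2\bigr).$$
Define
$$q_1:=\mathbf u^\top(I+s^2AA^\top)^{-1}\mathbf u,\quad q_2:=\mathbf v^\top(I+s^2A^\top A)^{-1}\mathbf v,\quad c:=s\,\mathbf u^\top A(I+s^2A^\top A)^{-1}\mathbf v .$$
With the two-column matrix $U:=\operatorname{diag}(\mathbf u,\mathbf v)$, block inversion gives
$$U^\top D_s(A)^{-1}U=\begin{pmatrix}q_1&-c\\c&q_2\end{pmatrix},\qquad D_s(A+\mathbf u\mathbf v^\top)=D_s(A)+U\begin{pmatrix}0&s\\-s&0\end{pmatrix}U^\top .$$
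By the matrix determinant lemma,
$$\Psi(s):=\frac{\det D_s(A+\mathbf u\mathbf v^\top)}{\det D_s(A)}=(1+sc)^2+s^2q_1q_2 .$$

**Step 2: a lower bound independent of $A$.** Let $\mathbf u_j,\mathbf v_j$ be the coordinates along the singular vectors of $A$ with positive singular values, and let $t_j:=s\sigma_j(A)$. Then
$$c=\sum_j\frac{\mathbf u_j\mathbf v_jt_j}{1+t_j^2},\qquad q_1-\omega\ge\sum_j\frac{\mathbf u_j^2}{1+t_j^2},\qquad1-q_2=\sum_j\frac{\mathbf v_j^2t_j^2}{1+t_j^2}.$$
Cauchy–Schwarz gives $c^2\le(q_1-\omega)(1-q_2)$. By symmetry, $c^2\le(q_2-\omega)(1-q_1)$.

Put $q:=\sqrt{q_1q_2}\in[\omega,1]$. Since $q_1+q_2\ge2q$,
$$(q_1-\omega)(q_2-\omega)\le(q-\omega)^2,\qquad(1-q_1)(1-q_2)\le(1-q)^2 .$$
Multiplying the two bounds on $c^2$ therefore yields $c^2\le(q-\omega)(1-q)$.

Thus $(c,q)$ lies in the disk with center $(0,m_+)$ and radius $m_-$, where $m_\pm:=(1\pm\omega)/2$. The number $\sqrt{\Psi(s)}$ is the length of $(1,0)+s(c,q)$. By the triangle inequality in the plane,
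$$\sqrt{\Psi(s)}\ge\sqrt{1+s^2m_+^2}-sm_-=\frac{1+\omega s^2}{\sqrt{1+s^2m_+^2}+sm_-}\ge\frac{1+\omega s^2}{1+s}.$$

**Step 3: integration over scales.** For $0<p<1$ and $\sigma\ge0$,
$$\int_0^\infty\frac{\log(1+s)}{s^{1+p}}\,ds=\frac\pi{p\sin\pi p},\qquad\int_0^\infty\frac{\log(1+\sigma^2s^2)}{s^{1+p}}\,ds=\frac{\pi\sigma^p}{p\sin(\pi p/2)}.$$
Consequently,
$$S_p(A+\mathbf u\mathbf v^\top)-S_p(A)=\frac{p\sin(\pi p/2)}\pi\int_0^\infty\frac{\log\Psi(s)}{s^{1+p}}\,ds\ge2\omega^{p/2}-\frac{2\sin(\pi p/2)}{\sin\pi p}=c_* .\qquad∎$$

**Lemma 4.** Suppose $c_*>0$, and let $\eta:=(c_*/4)^{1/p}$. Suppose $\rho>0$ and unit vectors $\mathbf u,\mathbf v,\xi,\zeta$ satisfy
$$\langle\mathbf u,\xi\rangle^2\ge\omega,\qquad\langle\mathbf v,\zeta\rangle^2\ge\omega,\qquad\|A^\top\xi\|<\eta\rho,\qquad\|A\zeta\|<\eta\rho .$$
Then $S_p(A+\rho\,\mathbf u\mathbf v^\top)>S_p(A)$.

*Proof.* Let $A_0:=(I-\xi\xi^\top)A(I-\zeta\zeta^\top)$. Its column space is orthogonal to $\xi$ and its row space to $\zeta$, so Lemma 3 applies to it. The difference
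$$A-A_0=\xi\xi^\top A+(I-\xi\xi^\top)A\zeta\zeta^\top$$
is a sum of two matrices of rank at most one and norm below $\eta\rho$. Hence $S_p(A-A_0)<c_*\rho^p/2$. Using subadditivity twice,
$$S_p(A+\rho\,\mathbf u\mathbf v^\top)\ge S_p(A_0)+c_*\rho^p-S_p(A-A_0)\ge S_p(A)+c_*\rho^p-2S_p(A-A_0)>S_p(A).\qquad∎$$

#### A.5.2 From rank-one descent to extrapolation

*Proof of Theorem 3(i).* Choose $\theta>1$ with $\theta(1+\kappa)<(2\cos(\pi/d))^d$, and put $\omega:=1/(\theta(1+\kappa))$. Then $c_*>0$. Let $\eta$ be as in Lemma 4.

By (8), the fitted matrix can be written as
$$X=H^\star+E+\begin{pmatrix}0&0\\0&B\end{pmatrix},\qquad H^\star=\begin{pmatrix}M&MR\\LM&LMR\end{pmatrix},\qquad\|L\|_{\rm op}^2,\|R\|_{\rm op}^2\le\kappa .$$
Here $E$ is the error on the observed blocks and $B$ is the error on the missing block. Let $B=\sum_j\beta_j\mathbf x_j\mathbf y_j^\top$ be a singular value decomposition. For $t>0$, define
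$$J_t:=\{j:t\le\beta_j<\theta t\},\qquad N(t):=\#\{j:\sigma_j(E)\ge t\}.$$
We claim that
$$|J_t|\le2N(\eta t)\qquad\text{for every }t>0.\tag{9}$$
Suppose this fails for some $t$.

**Step 1: directions that avoid the observed error.** For $\mathbf z\in\mathbb R^{J_t}$, put $\mathbf x:=\sum_j\mathbf z_j\mathbf x_j$ and $\mathbf y:=\sum_j\mathbf z_j\mathbf y_j$. Require $(-L^\top\mathbf x,\mathbf x)$ to be orthogonal to the top $N(\eta t)$ left singular vectors of $E$. Require $(-R\mathbf y,\mathbf y)$ to be orthogonal to the top $N(\eta t)$ right singular vectors. These are fewer than $|J_t|$ homogeneous linear conditions, so some unit vector $\mathbf z$ satisfies them.

Let $\xi$ and $\zeta$ be these two vectors, normalized. Then
$$\xi^\top H^\star=0,\qquad H^\star\zeta=0,\qquad\|E^\top\xi\|<\eta t,\qquad\|E\zeta\|<\eta t .$$

**Step 2: a rank-one move inside the missing block.** Set
$$m_1:=\sum_j\mathbf z_j^2\beta_j=\mathbf x^\top B\mathbf y,\qquad m_2:=\sum_j\mathbf z_j^2\beta_j^2=\|B\mathbf y\|^2=\|B^\top\mathbf x\|^2 .$$
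Define
$$\rho:=\frac{m_2}{m_1},\qquad\mathbf u:=\frac{(0,B\mathbf y)}{\sqrt{m_2}},\qquad\mathbf v:=\frac{(0,B^\top\mathbf x)}{\sqrt{m_2}},\qquad A:=X-\rho\,\mathbf u\mathbf v^\top .$$
Both $m_1$ and $\rho$ lie in $[t,\theta t]$.

The matrix $A$ has the same observed blocks as $X$. Its error on the missing block is the Wedderburn reduction $B':=B-B\mathbf y\mathbf x^\top B/m_1$ (Chu et al., 1995), which satisfies $\mathbf x^\top B'=0$ and $B'\mathbf y=0$. Hence
$$\|A^\top\xi\|=\|E^\top\xi\|<\eta\rho,\qquad\|A\zeta\|=\|E\zeta\|<\eta\rho .$$
Moreover,
$$\langle\mathbf u,\xi\rangle^2=\frac{m_1^2}{m_2(1+\|L^\top\mathbf x\|^2)}\ge\frac{m_1}{\rho(1+\kappa)}\ge\omega ,$$
and likewise $\langle\mathbf v,\zeta\rangle^2\ge\omega$. Lemma 4 gives $S_p(X)>S_p(A)$, contradicting the minimality of $X$. This proves (9).

**Step 3: summing over scales.** Apply (9) at $t=\theta^i$ for every $i\in\mathbb Z$:
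$$\|B\|_F^2\le2\sum_i\theta^{2i+2}N(\eta\theta^i)=2\sum_j\ \sum_{i:\,\eta\theta^i\le\sigma_j(E)}\theta^{2i+2}\le\frac{2\theta^4}{(\theta^2-1)\eta^2}\|E\|_F^2 .$$
Since $\eta^{-2}=(4/c_*)^d$, the theorem holds with
$$C(\kappa,d)=\frac{2\theta^4}{\theta^2-1}\Bigl(\frac4{c_*}\Bigr)^d .$$

If $d\ge\max\{8,1+2\log_2(1+\kappa)\}$, take $\theta=\sqrt2$. Then $\omega^{1/d}\ge2^{-1/2}$, so $c_*\ge\sqrt2-\sec(\pi/8)>4/13$. This gives $C(\kappa,d)\le8\cdot13^d$. ∎

*Proof of Theorem 3(ii).* Let every group be a single point. Up to a common scaling, take
$$H^\star=\begin{pmatrix}1&\sqrt\kappa\\\sqrt\kappa&\kappa\end{pmatrix},\qquad X=\begin{pmatrix}1&\sqrt\kappa\\\sqrt\kappa&-1\end{pmatrix},$$
and let $\mathcal L$ be the exact-fit constraint. The matrix $H^\star$ has the single nonzero singular value $1+\kappa$. Both singular values of $X$ equal $\sqrt{1+\kappa}$. If $1+\kappa>2^d$, then
$$S_p(X)=2(1+\kappa)^{1/d}<(1+\kappa)^{2/d}=S_p(H^\star).$$
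A global minimizer of (6) exists because the constraint set is closed and the penalty is coercive. It has zero error on the observed entries and nonzero error on the missing one. ∎
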